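# TANGENT CONES AND CONVEXITY ALONG ARCS

Claude

*Autonomous unpublished manuscript*

**Introduction and preliminaries.** Borwein and O'Brien [2] proved that a closed subset of $\mathbb R^n$ which is pseudoconvex in the sense of Guignard [9] is convex. Equivalently, if the first order conditions are sufficient for every linear objective, then the feasible set is convex. They took this as evidence that convexity cannot be weakened as a global condition for sufficiency.

For other classes of objectives this is not literally true, since sufficiency survives a change of variables and convexity does not. What survives is convexity along arcs [1]. Convexity along differentiable arcs implies sufficiency (see [13]), and the question is whether the converse holds.

The theory of invex functions [10], [5] expresses sufficiency as a first order inequality, but supplies no arcs. Craven [4] obtains a local convexity-like property from invexity under further restrictions. The closest global converses concern one smooth function without constraints. Wang and Ye [16] make such a function convex for an affine connection if it is geodesically convex near its critical points. Boumal, Criscitiello and Rebjock [3] make a Polyak–Łojasiewicz function on a contractible manifold convex for a Riemannian metric.

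We prove a converse in $\mathbb R^n$ for whole classes of objectives, with constraints.

* Let $C$ be a convex cone of Lipschitz functions separating the points of a compact set $A$. The first order conditions are sufficient for the members of $C$ and for their proximal regularizations within a fixed radius if and only if any two points of $A$ are joined by an arc of controlled acceleration along which **all** members of $C$ are convex (Theorem 2).
* A local version holds for every closed set and needs no separation. It contains the finite dimensional theorem of [2] (Theorem 1).
* For a convex family with uniformly bounded, uniformly Lipschitz gradients on a compact set of positive reach, sufficiency is stable under small quadratic perturbations if and only if the family is strongly convex along common arcs (Theorem 3).

Examples show that sufficiency alone does not give arcs. They also show that the arcs cannot always be the geodesics of a connection, even for four polynomials on a disc.

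## 1. Definitions.

Throughout, $A$ is a non-empty closed subset of $\mathbb R^n$ and $C$ is a convex cone, containing $0$, of locally Lipschitz real functions on $A$. Inequalities between vectors, and the positive part $u_+$, are taken coordinatewise.

DEFINITION 1. The *tangent cone* $T(A,a)$ consists of the limits of sequences $t_k(a_k-a)$ with $t_k\ge0$, $a_k\in A$ and $a_k\to a$. Its closed convex hull is the *pseudotangent cone* $P(A,a)$. A vector $\nu$ is *normal* at $a$ if $\langle\nu,h\rangle\le0$ for all $h\in P(A,a)$.

DEFINITION 2. For $\varphi:A\to\mathbb R$ and $a\in A$, write $s\in\partial\varphi(a)$ if
$$\varphi(b)\ge\varphi(a)+\langle s,b-a\rangle-o(|b-a|)\qquad(b\to a,\ b\in A).$$
The point $a$ is *stationary* for $\varphi$ if $0\in\partial\varphi(a)$.

If $\varphi$ is the restriction of a $C^1$ function, then $s\in\partial\varphi(a)$ exactly when $s-\nabla\varphi(a)$ is normal at $a$. Stationarity is then Guignard's form of the Kuhn–Tucker conditions.

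DEFINITION 3. Let $K\ge0$. The cone $C$ is *$K$-pseudoconvex* if
$$\varphi(b)\ge\varphi(a)+\langle s,b-a\rangle-K|s|\,|b-a|^2\tag{1}$$
for all $\varphi\in C$, $a,b\in A$ and $s\in\partial\varphi(a)$. It is *$K$-pseudoconvex with range $r>0$* if this holds whenever $|b-a|\le r$.

REMARK. The cone $\{0\}$ is $0$-pseudoconvex exactly when $A-a\subset P(A,a)$ for all $a\in A$. This is the pseudoconvexity of [2]. If $\{0\}$ is $K$-pseudoconvex for some $K$, then $A$ is said to have *positive reach* (compare [8]). Arcs of bounded curvature in such sets are studied in [12]. For a single function, inequalities like (1) go back to [6] and [14].

DEFINITION 4. A *$\kappa$-arc* from $a$ to $b$ is a $C^1$ map $\gamma:[0,1]\to A$ with $\gamma(0)=a$ and $\gamma(1)=b$ whose derivative has Lipschitz constant at most $\kappa|b-a|^2$. We call $\gamma$ *$C$-convex* if $\varphi\circ\gamma$ is convex for every $\varphi\in C$.

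A $0$-arc is a line segment. Every $\kappa$-arc satisfies
$$|\gamma'(t)-(b-a)|\le\tfrac12\kappa|b-a|^2.\tag{2}$$

## 2. Convex arcs and pseudoconvexity.

We first observe that Definition 3 is a statement about sufficiency.

PROPOSITION 1. (i) *Let $R>0$ and $K=1/(2R)$. Then $C$ is $K$-pseudoconvex if and only if, for all $\varphi\in C$, $t\ge0$ and $p\in\mathbb R^n$, every stationary point of $\varphi+t|\cdot-p|^2$ within distance $R$ of $p$ minimizes this function on $A$.*

(ii) *If a $C$-convex $\kappa$-arc joins $a$ to $b$, then (1) holds for this pair with $K=\kappa/2$.*

**Proof.** (i) The point $a$ is stationary for $\varphi+t|\cdot-p|^2$ exactly when $s=2t(p-a)\in\partial\varphi(a)$. It is a minimizer exactly when
$$\varphi(b)\ge\varphi(a)+\langle s,b-a\rangle-t|b-a|^2\qquad(b\in A).$$
If $|p-a|\le R$, then $K|s|\le t$, so this follows from (1). Conversely, given $s\in\partial\varphi(a)$, take $t=K|s|$ and $p=a+Rs/|s|$, with $p=a$ if $s=0$.

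(ii) Convexity gives $\varphi(b)-\varphi(a)\ge(\varphi\circ\gamma)'_+(0)\ge\langle s,\gamma'(0)\rangle$. Now use (2). ∎

The next theorem is a local converse to (ii).

THEOREM 1. *Suppose that $C$ is $K$-pseudoconvex with range $r$, where $Kr\le1/24$. Then any $a,b\in A$ with $|b-a|<r/16$ are joined by a $C$-convex $64K$-arc.*

When $K=0$ and $C=\{0\}$, and $r$ is allowed to be arbitrarily large, this says that closed pseudoconvex sets are convex.

Repeated bisection does not prove the theorem. It keeps each function below its chord, but need not make it convex along the resulting arc. We therefore choose all the points of a polygon at once, each as a midpoint of its neighbours. Such polygons recall Birkhoff's broken geodesics and the construction in [7]. We obtain them by the Leray–Schauder method.

In Lemmas 1–4 the hypothesis of Theorem 1 is in force, and $F=(\varphi_1,\dots,\varphi_l)$ is a finite list of members of $C$. The first lemma adapts the nearest point argument of [2].

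LEMMA 1. *Let $a,b\in A$, $d=|b-a|\le r/2$, $c=(a+b)/2$ and $y=(F(a)+F(b))/2$. There is $z\in A$ with $|z-c|\le Kd^2/2$ and $F(z)\le y$.*

**Proof.** Assume $d>0$, and put $\rho=Kd^2/2<d/2$. For $\theta>0$ let $z$ minimize
$$(|z-c|-\rho)_+^2+\theta\,|(F(z)-y)_+|^2$$
over $A$. Comparison with $a$ shows that $t=|z-c|\le d$ if $\theta$ is small. Thus $|z-a|,|z-b|\le r$ and $Kt\le1/2$. Put
$$\lambda=\theta(F(z)-y)_+,\qquad s=(t-\rho)_+\,(c-z)/t,$$
with $s=0$ if $t=0$. The function $\varphi=\lambda\cdot F$ belongs to $C$. Since $F$ is locally Lipschitz, a first order expansion at the minimizer gives $s\in\partial\varphi(z)$.

Apply (1) at $z$, once with $a$ and once with $b$, and average. We obtain
$$0\ge\lambda\cdot(F(z)-y)+|s|\,(t-Kt^2-Kd^2/4).$$
The first term equals $|\lambda|^2/\theta$. If $s\ne0$, then $t>\rho$, and the last bracket is at least $t/2-Kd^2/4>0$. Hence $s=0$ and $\lambda=0$, as required. ∎

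We shall use the following estimate. Let $u,v$ lie within $r/4$ of $p$, put $e=|u-v|$, and suppose $|w-(u+v)/2|\le Ke^2/2$. Then
$$|w-p|^2\le\tfrac12|u-p|^2+\tfrac12|v-p|^2-\tfrac18e^2.\tag{3}$$
Indeed, the parallelogram law gives this with $-e^2/4+Kre^2/4+K^2e^4/4$ as the last term, and $e\le r/2$.

LEMMA 2. (i) *The nearest point map $\pi$ onto $A$ is single valued and continuous on $\{x:\operatorname{dist}(x,A)\le r/4\}$.*

(ii) *For each $W>0$ there is a continuous $A$-valued map $m_W(a,b)$, defined for $a,b\in A$ with $|b-a|\le r/2$, such that, in the notation of Lemma 1,*
$$|m_W(a,b)-c|\le Kd^2/2,\qquad|(F(m_W(a,b))-y)_+|\le r/\sqrt W.$$

**Proof.** For $c\in\mathbb R^n$, $y\in\mathbb R^l$ and $W\ge0$, consider on $A$ the function
$$\Phi(z)=|z-c|^2+W|(F(z)-y)_+|^2.$$
Suppose that $\min\Phi\le(r/4)^2$ and that $u\ne v$ are minimizers. Both lie within $r/4$ of $c$. Let $w$ be the point which Lemma 1 assigns to them.

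The function $|(\cdot-y)_+|^2$ is convex and non-decreasing in each coordinate. Together with (3), this gives $\Phi(w)<\min\Phi$, which is absurd. So the minimizer is unique, and by compactness it depends continuously on those $(c,y)$ for which $\min\Phi\le(r/4)^2$.

Taking $W=0$ gives (i). For (ii), take $c$ and $y$ as in Lemma 1, which shows that $\min\Phi\le(Kd^2/2)^2$. Let $m_W(a,b)$ be the minimizer. ∎

Call $z_0,\dots,z_N\in A$ a *chain* if
$$|z_{k+1}-2z_k+z_{k-1}|\le K|z_{k+1}-z_{k-1}|^2\qquad(0<k<N).\tag{4}$$
Its *steps* are the numbers $|z_{k+1}-z_k|$. The chain is *$F$-convex* if also $2F(z_k)\le F(z_{k-1})+F(z_{k+1})$ for $0<k<N$.

LEMMA 3. *If a chain with $N$ steps has diameter at most $D$, and $KD\le1/12$, then each step is at most $2D/N$.*

**Proof.** Let $M\le D$ be the largest step, and suppose $NM>2D$. The least $j$ with $jM>2D$ satisfies $j\le N$ and $jM\le3D$.

By (4), consecutive vectors $z_{k+1}-z_k$ differ by at most $4KM^2$. So the sum of $j$ consecutive ones, including a longest one, has length at least
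$$jM-2Kj^2M^2\ge jM/2>D.$$
This contradicts the bound on the diameter. ∎

Fix $N\ge2$ and $a,b\in A$. For $z=(z_1,\dots,z_{N-1})\in(\mathbb R^n)^{N-1}$, put $z_0=a$ and $z_N=b$. Let $\Omega(a,b)$ be the bounded open set defined by
$$\operatorname{dist}(z_k,A)<r/16,\qquad|z_{k+1}-z_k|<r/8\qquad\text{for all }k.\tag{5}$$
Wherever the non-strict form of (5) holds, define
$$G_W(z)_k=m_W(\pi z_{k-1},\pi z_{k+1})\qquad(0<k<N).$$
This map is continuous in $(a,b,z)$. Its fixed points have all their entries in $A$, and so are chains. By Lemma 2, any limit of fixed points as $W\to\infty$ is an $F$-convex chain.

Below, $\deg$ is the Brouwer degree at $0$. We use the usual existence and excision properties, and invariance under homotopy in the following form (see [11]). If $U\subset[0,1]\times\mathbb R^q$ is bounded and relatively open, and $H:\overline U\to\mathbb R^q$ is continuous with no zero on the relative boundary of $U$, then the degree of $H(t,\cdot)$ on the section $U_t$ is independent of $t$.

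LEMMA 4. *Let $|b-a|<r/16$ and $V(a)=\{z:|z_k-a|<r/16\text{ for }0<k<N\}$. Then $\deg(I-G_W,V(a))=1$, and every fixed point in $V(a)$ satisfies $|z_k-a|\le|b-a|$ for all $k$.*

**Proof.** Note that $V(a)\subset\Omega(a,b)$. Suppose that $z\in\overline{V(a)}$, $0\le\theta\le1$ and
$$z_k=a+\theta(w_k-a)\quad(0<k<N),\qquad\text{where }w=G_W(z).$$
Since $w_k\in A$,
$$|\pi z_k-a|\le|\pi z_k-z_k|+|z_k-a|\le|w_k-z_k|+|z_k-a|=|w_k-a|.$$
By (3),
$$|\pi z_k-a|^2\le|w_k-a|^2\le\tfrac12|\pi z_{k-1}-a|^2+\tfrac12|\pi z_{k+1}-a|^2.$$
Thus $k\mapsto|\pi z_k-a|^2$ is convex, with end values $0$ and $|b-a|^2$. It follows that $|z_k-a|\le|w_k-a|\le|b-a|$.

The homotopy therefore has no fixed point on the boundary of $V(a)$. At $\theta=0$ it is a constant map into $V(a)$, so the degree is $1$. ∎

**Proof of Theorem 1.** Put $d=|b-a|$. Letting $W\to\infty$ in Lemma 4 gives, for each $N$, an $F$-convex chain from $a$ to $b$ of diameter at most $2d$. By Lemma 3 its steps are at most $L/N$, where $L=4d$.

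Let $\gamma_N$ be the polygon with $\gamma_N(k/N)=z_k$. Away from the vertices, (4) gives
$$|\gamma_N'|\le L,\qquad|\gamma_N'(t)-\gamma_N'(t')|\le4KL^2(|t-t'|+1/N).$$
By the Arzelà–Ascoli argument, a subsequence converges uniformly, with its derivatives, to a curve $\gamma$ in $A$ whose derivative has Lipschitz constant at most $4KL^2=64Kd^2$. Each coordinate of $F\circ\gamma$ is a uniform limit of convex polygonal functions, and so is convex.

Finally, the $64K$-arcs from $a$ to $b$ form a compact set in the $C^1$ topology. Those along which a given $\varphi\in C$ is convex form a closed subset. We have shown that finitely many of these subsets always meet. Hence they all meet. ∎

We come to the main result. The passage from (ii) to (iii) is an analogue of the Tietze–Nakajima theorem on connected, locally convex sets.

THEOREM 2. *Let $A$ be compact and let $C$ separate the points of $A$. The following are equivalent.*

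(i) *$C$ is $K$-pseudoconvex for some $K$.*

(ii) *$A$ is connected, and $C$ is $K$-pseudoconvex with range $r$ for some $K$ and $r$.*

(iii) *For some $\kappa$, any two points $a,b\in A$ are joined by a $C$-convex $\kappa$-arc.*

*The arcs in* (iii) *can be chosen with $|\gamma'|\ge c_0|b-a|$, where $c_0>0$ does not depend on $a$ and $b$.*

**Proof.** Write $x\preceq x'$ if $\varphi(x)\le\varphi(x')$ for all $\varphi\in C$. This is a partial order, because $C$ separates points. By compactness and Zorn's lemma it has a minimal element $x_0$. Thus
$$\bigcap_{\varphi\in C}\{x\in A:\varphi(x)\le\varphi(x_0)\}=\{x_0\}.\tag{6}$$

(iii) ⇒ (i). This is Proposition 1(ii).

(i) ⇒ (ii). Let $A'$ be a non-empty, relatively open and closed subset of $A$. For a finite list $F$, let $z$ minimize $|(F-F(x_0))_+|^2$ on $A'$, and put $\lambda=(F(z)-F(x_0))_+$. Then $z$ is stationary for $\lambda\cdot F$. By (1) with $s=0$,
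$$|\lambda|^2=\lambda\cdot(F(z)-F(x_0))\le0.$$
So $A'$ meets $\{F\le F(x_0)\}$ for every $F$. By compactness and (6), $x_0\in A'$. Hence $A$ is connected.

(ii) ⇒ (iii). Decrease $r$ so that $Kr\le1/24$. Theorem 1 and (2) give the conclusion for pairs with $|b-a|<r/16$. They also show that $A$ is path connected.

By (6), separation and compactness, there are a finite list $F_0$ from $C$ and a number $\delta>0$ such that
$$F_0(x)\le F_0(x_0)\ \Longrightarrow\ |x-x_0|<r/16,\tag{7}$$
$$|x-x'|\ge r/4\ \Longrightarrow\ \|F_0(x)-F_0(x')\|_1\ge\delta.\tag{8}$$

*Step 1: a bound for the steps.* Consider an $F_0$-convex chain with $N$ steps $\ell_0,\dots,\ell_{N-1}$, all at most $r/8$. The total variation of a convex sequence is at most twice its oscillation. So the total variation of $F_0$ along the chain, in the norm $\|\cdot\|_1$, is at most a constant $B$ depending only on $F_0$.

Cut the chain into consecutive blocks, ending a block at the first point whose distance from the start of that block is at least $r/4$. By (8) there are at most $B/\delta+1$ blocks. Each has diameter at most $r$, and therefore length at most $2r$ by Lemma 3. Hence
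$$\sum_k\ell_k\le\Lambda:=2r(B/\delta+1).$$

Put $\sigma=\ell_{k-1}+\ell_k$. By (4), $|\ell_k-\ell_{k-1}|\le K\sigma^2$. So the larger of these two steps is at most the smaller multiplied by $(1+K\sigma)/(1-K\sigma)\le e^{3K\sigma}$. Multiplying these estimates gives $\max\ell_k\le e^{6K\Lambda}\min\ell_k$. With $c_0=e^{-6K\Lambda}$ and $L=\Lambda/c_0$, we conclude that
$$c_0|z_N-z_0|/N\le\ell_k\le L/N.\tag{9}$$

*Step 2: existence of chains.* Fix a finite list $F$ containing $F_0$, and fix $N\ge2$ with $L/N<r/8$. For all large $W$ the following two statements hold.

(a) Whatever the end points $a,b\in A$, no fixed point of $G_W$ has a step equal to $r/8$. Otherwise a limit as $W\to\infty$ would be an $F$-convex chain with largest step $r/8$, contrary to (9).

(b) When $a=b=x_0$, every fixed point of $G_W$ lies in $V(x_0)$. Otherwise a limit would be an $F$-convex chain from $x_0$ to $x_0$ with a point at distance at least $r/16$ from $x_0$. But $F\le F(x_0)$ along such a chain, contrary to (7).

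By (b), Lemma 4 and excision,
$$\deg(I-G_W,\Omega(x_0,x_0))=1.$$
Now move the end points from $(x_0,x_0)$ to any $(a,b)$ along a path in $A\times A$. The entries of a fixed point lie in $A$, so (a) shows that equality never occurs in (5) at a fixed point. The degree therefore remains $1$. Thus $G_W$ has a fixed point in $\Omega(a,b)$. Letting $W\to\infty$ gives an $F$-convex chain from $a$ to $b$ satisfying (9).

*Step 3: passage to the limit.* Let $N\to\infty$ as in the proof of Theorem 1. We obtain a curve from $a$ to $b$ in $A$ along which $F$ is convex, with
$$c_0|b-a|\le|\gamma'|\le L,\qquad\operatorname{Lip}\gamma'\le4KL^2.$$
These bounds do not depend on $F$. The same compactness argument as before gives one such curve which is $C$-convex. If $|b-a|\ge r/16$, it is a $\kappa$-arc with $\kappa=4KL^2(16/r)^2$. ∎

In particular, invexity with a common kernel that agrees with $b-a$ up to a quadratic error is the same thing as convexity along arcs.

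COROLLARY 1. *Let $A$ be compact, and let $C$ be a convex cone of $C^1$ functions separating its points. Then condition* (iii) *of Theorem 2 holds if and only if there are a constant $K$ and vectors $\eta(a,b)\in P(A,a)$ such that*
$$|\eta(a,b)-(b-a)|\le K|b-a|^2,\qquad\varphi(b)-\varphi(a)\ge\langle\nabla\varphi(a),\eta(a,b)\rangle$$
*for all $a,b\in A$ and $\varphi\in C$.*

**Proof.** Given the arcs, take $\eta=\gamma'(0)$. Conversely, if $s\in\partial\varphi(a)$, then $s-\nabla\varphi(a)$ is normal at $a$. So $\langle\nabla\varphi(a),\eta\rangle\ge\langle s,\eta\rangle$, and (1) follows. ∎

## 3. Stable sufficiency.

Fix a norm on the space of polynomials $q$ of degree at most two on $\mathbb R^n$. The next theorem needs no separation hypothesis.

THEOREM 3. *Let $A$ be compact and have positive reach. Let $\mathcal F$ be a non-empty convex set of $C^1$ functions whose gradients are uniformly bounded and uniformly Lipschitz on a ball containing $A$. The following are equivalent.*

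(i) *There is $\varepsilon>0$ such that, for $f\in\mathcal F$ and $\|q\|\le\varepsilon$, every stationary point of $f+q$ minimizes $f+q$ on $A$.*

(ii) *$A$ is connected, and there are $\varepsilon,r>0$ such that, for $f\in\mathcal F$ and $\|q\|\le\varepsilon$, every stationary point $a$ of $f+q$ minimizes $f+q$ on $\{b\in A:|b-a|\le r\}$.*

(iii) *There are $\kappa,\alpha>0$ such that any $a,b\in A$ are joined by a $\kappa$-arc $\gamma$ with*
$$(f\circ\gamma)''\ge\alpha|b-a|^2\quad\text{almost everywhere, for every }f\in\mathcal F.$$

**Proof.** Assume (i) or (ii), and put
$$C=\{t(f+q):t\ge0,\ f\in\mathcal F,\ \|q\|\le\varepsilon/2\}.$$
This is a convex cone. It separates points, since $q$ may be any small linear function. We verify (1), for all pairs under (i) and for pairs with $|b-a|\le r$ under (ii).

The case $t=0$ is the assumption of positive reach, say with constant $K_0$. By homogeneity it remains to treat $\varphi=f+q$. Let $s\in\partial\varphi(a)$, and choose $\varepsilon'>0$ so that $|s|\le\varepsilon'$ implies $\|\langle s,\cdot\rangle\|\le\varepsilon/2$.

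If $|s|\le\varepsilon'$, then $a$ is stationary for $\varphi-\langle s,\cdot\rangle$, to which the hypothesis applies. So (1) holds even without its last term.

If $|s|>\varepsilon'$, let $M$ bound the gradients of the functions $f+q$ and their Lipschitz constants. The vector $\nu=s-\nabla\varphi(a)$ is normal at $a$, and so
$$\varphi(b)-\varphi(a)-\langle s,b-a\rangle\ge-\langle\nu,b-a\rangle-M|b-a|^2\ge-\bigl(K_0(|s|+M)+M\bigr)|b-a|^2.$$
This gives (1) with $K=K_0+(K_0+1)M/\varepsilon'$.

Theorem 2 now provides $C$-convex $\kappa$-arcs with $|\gamma'|\ge c_0|b-a|$. Choose $\beta>0$ so that $q_p=-\beta|\cdot-p|^2$ has norm at most $\varepsilon/2$ for all $p\in A$. At a time $t$ where $\gamma''$ and $(f\circ\gamma)''$ exist, take $p=\gamma(t)$. Convexity of $(f+q_p)\circ\gamma$ gives
$$(f\circ\gamma)''(t)\ge2\beta|\gamma'(t)|^2\ge2\beta c_0^2|b-a|^2.$$
This proves (iii).

Conversely, assume (iii). Then $A$ is connected. By (2) and the boundedness of $A$, there is a constant $M'$ with $|(q\circ\gamma)''|\le M'\|q\|\,|b-a|^2$ almost everywhere along the arcs. So $f+q$ is convex along them when $\|q\|\le\alpha/M'$. If $a$ is stationary for $f+q$, the initial slope is non-negative, and hence $(f+q)(b)\ge(f+q)(a)$. This proves (i) and (ii). ∎

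For smooth programs, condition (ii) can be checked through the strong second order condition of Robinson [15].

COROLLARY 2. *Let $f_1,\dots,f_m$ and $g_1,\dots,g_p$ be $C^2$ functions on $\mathbb R^n$. Suppose that $A=\{x:g_j(x)\le0\text{ for all }j\}$ is compact and connected, and that the Mangasarian–Fromovitz condition holds at each of its points. Let $\mathcal F$ be the convex hull of the $f_i$.*

*Suppose that, for every $f\in\mathcal F$ and every Kuhn–Tucker pair $(x,\mu)$ of $f$, the Hessian of $f+\sum\mu_jg_j$ at $x$ is positive definite on*
$$\{v:\langle\nabla g_j(x),v\rangle=0\text{ whenever }\mu_j>0\}.$$
*Then condition* (iii) *of Theorem 3 holds.*

**Proof.** By the constraint qualification, the normals at $a$ are the vectors $\nu=\sum\mu_j\nabla g_j(a)$ with $\mu_j\ge0$ and $\mu_jg_j(a)=0$. By compactness, $\sum\mu_j\le M|\nu|$ for a constant $M$. Taylor's formula for the $g_j$ then shows that $A$ has positive reach.

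Suppose that condition (ii) of Theorem 3 fails. Then there are functions $\varphi_k=h_k+q_k$ with $h_k\in\mathcal F$ and $q_k\to0$, stationary points $a_k$ of $\varphi_k$, and points $b_k\in A$, such that
$$t_k=|b_k-a_k|\to0,\qquad\varphi_k(b_k)<\varphi_k(a_k).$$
The multipliers $\mu^k$ at $a_k$ are bounded. We may assume that $h_k\to f$, $a_k\to x$, $\mu^k\to\mu$ and $(b_k-a_k)/t_k\to v$. Then $(x,\mu)$ is a Kuhn–Tucker pair of $f$.

The Lagrangian $\mathcal L_k=\varphi_k+\sum\mu_j^kg_j$ has zero gradient at $a_k$, and
$$\mathcal L_k(b_k)-\mathcal L_k(a_k)<\sum_j\mu^k_jg_j(b_k)\le0.$$
After division by $t_k^2$, the left side tends to half the Hessian of $f+\sum\mu_jg_j$ at $x$ in the direction $v$. That Hessian value is therefore non-positive.

The same inequality shows that $g_j(b_k)=O(t_k^2)$ whenever $\mu_j>0$. For these $j$ we have $g_j(a_k)=0$ for large $k$, so $\langle\nabla g_j(x),v\rangle=0$. This contradicts the hypothesis. ∎

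We close with three examples which mark the limits of these results.

EXAMPLE. (i) *There are two $C^\infty$ functions on $[0,1]$, separating points, such that the first order condition is sufficient for every non-negative combination of them, but no continuous curve from $0$ to $1$ makes both convex.*

(ii) *Positive reach cannot be omitted from Theorem 3.*

(iii) *There are four polynomials on a plane disc which satisfy the hypotheses of Corollary 2 but are not all convex along the geodesics of any affine connection. In particular, no Riemannian metric and no smooth change of variables makes them all convex.*

**Proof.** Let $g\in C^1[0,1]$ with $g'>0$ on $(0,1]$. Suppose that $x:[0,1]\to[0,1]$ is continuous, runs from $0$ to $1$, and makes both $x$ and $g\circ x$ convex. Then $x$ is strictly increasing once it is positive. Let $\sigma(u)>0$ be its right derivative at the time when it passes $u\in(0,1)$. Both $\sigma$ and $g'\sigma$ are non-decreasing. We use this observation in (i) and (ii).

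(i) Take the identity function and a function $g$ with
$$g'(u)=e^{-1/u}\bigl(e^{-1/u}+\sin^2(\pi/u)\bigr).$$
The only stationary point of a non-zero non-negative combination is its minimizer $0$.

Put $u_k=1/(k+\tfrac12)$. For $k\ge2$, a curve as above would satisfy
$$\sigma(u_k)\le\sigma(1/k)\,g'(1/k)/g'(u_k)\le\sigma(1/2)\,e^{1/2-k}.$$
The time taken to pass from $u_{k+1}$ to $u_k$ is at least $(u_k-u_{k+1})/\sigma(u_k)$. This tends to infinity, which is impossible.

(ii) Let $A$ be the graph of $g$, where $g'$ is continuous, takes values in $[1,2]$, and has unbounded variation on $[1/3,2/3]$. Let $\mathcal F$ be the convex hull of the two coordinate functions.

For small $q$, each $f+q$ has positive derivative along the graph. So condition (i) of Theorem 3 holds. A curve joining the two ends with both coordinates convex would express $g'$ as a quotient of positive monotone functions on $[1/3,2/3]$. Then $g'$ would have bounded variation there.

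(iii) The example rests on the familiar failure of Riesz interpolation for symmetric matrices. Write $z=(x,y)$, let $A=\{|z|^2\le4\}$, and put
$$Q_{1,2}=|z|^2\pm\tfrac65(x^2-y^2),\qquad Q_{3,4}=|z|^2\pm\tfrac{12}5xy,$$
$$f_i=4x+Q_i+|z|^4\quad(i=1,2),\qquad f_i=-4x+Q_i+|z|^4\quad(i=3,4).$$
A convex combination has the form $f=4\tau x+Q+|z|^4$, where $\tau=\lambda_1+\lambda_2-\lambda_3-\lambda_4$. The eigenvalues of $Q$ are $1\pm\frac65\rho$, where
$$\rho^2=(\lambda_1-\lambda_2)^2+(\lambda_3-\lambda_4)^2\le(1+\tau^2)/2\le1.$$
On $|z|=2$ we have $\langle\nabla f,z\rangle>0$, so there are no Kuhn–Tucker points on the boundary.

The least eigenvalue of the Hessian of $f$ is at least $2(1-\frac65\rho)+4|z|^2$. This is positive for $|z|\ge1/3$. At a critical point with $|z|<1/3$,
$$4|\tau|\le\tfrac{22}5|z|+4|z|^3<2.$$
Then $\rho^2<5/8$ and $\frac65\rho<1$, so the Hessian is again positive definite. Thus Corollary 2 applies.

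Now take any affine connection. Let $\Gamma(v)$ be the first coordinate of the acceleration of the geodesic leaving the origin with velocity $v$. Then $\Gamma$ is a quadratic form. Convexity of the $f_i$ along geodesics would give
$$Q_i+2\Gamma\ge0\quad(i=1,2),\qquad Q_i-2\Gamma\ge0\quad(i=3,4).$$
At each coordinate unit vector, one of $Q_1,Q_2$ equals $-1/5$. Hence $\operatorname{tr}\Gamma\ge1/5$. At each of the two unit vectors $(1,\pm1)/\sqrt2$, one of $Q_3,Q_4$ equals $-1/5$. Hence $\operatorname{tr}\Gamma\le-1/5$, a contradiction. ∎

Two questions are left open.

(i) Does the implication (ii) ⇒ (iii) of Theorem 2 hold when $C$ does not separate points?

(ii) Does Theorem 1 hold in Hilbert space? For $K=0$ and $C=\{0\}$, with unrestricted range, this is contained in [2].

## References

1. M. Avriel and I. Zang, *Generalized arcwise-connected functions and characterizations of local-global minimum properties*, J. Optim. Theory Appl. **32** (1980), 407–425.
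2. J. Borwein and R. O'Brien, *Tangent cones and convexity*, Canad. Math. Bull. **19** (1976), 257–261.
3. N. Boumal, C. Criscitiello and Q. Rebjock, *Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares*, arXiv:2604.07972 (2026).
4. B. D. Craven, *Non-differentiable invex*, Proc. Centre Math. Appl. Austral. Nat. Univ. **36** (1999).
5. B. D. Craven and B. M. Glover, *Invex functions and duality*, J. Austral. Math. Soc. Ser. A **39** (1985), 1–20.
6. M. Degiovanni, A. Marino and M. Tosques, *Evolution equations with lack of convexity*, Nonlinear Anal. **9** (1985), 1401–1443.
7. D. Descombes and U. Lang, *Convex geodesic bicombings and hyperbolicity*, Geom. Dedicata **177** (2015), 367–384.
8. H. Federer, *Curvature measures*, Trans. Amer. Math. Soc. **93** (1959), 418–491.
9. M. Guignard, *Generalized Kuhn–Tucker conditions for mathematical programming problems in a Banach space*, SIAM J. Control **7** (1969), 232–241.
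10. M. A. Hanson, *On sufficiency of the Kuhn–Tucker conditions*, J. Math. Anal. Appl. **80** (1981), 545–550.
11. N. G. Lloyd, *Degree Theory*, Cambridge University Press (1978).
12. A. Lytchak, *Almost convex subsets*, Geom. Dedicata **115** (2005), 201–218.
13. R. Pini, *Convexity along curves and invexity*, Optimization **29** (1994), 301–309.
14. R. A. Poliquin, *Integration of subdifferentials of nonconvex functions*, Nonlinear Anal. **17** (1991), 385–398.
15. S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res. **5** (1980), 43–62.
16. Y. Wang and K. Ye, *The sparseness of g-convex functions*, arXiv:2409.14434 (2024).
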